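# Signalling Rounds and the Limits of Statistical Multiplexing for Network Slicing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Dynamic sharing of base stations among network slices can outperform static slicing with very little signalling. We determine how much of the available gain a given amount of signalling can deliver. We use the Poisson load model in which Zheng et al. analyzed Share Constrained Proportionally Fair (SCPF) sharing, where a slice's gain is the factor by which its mean bit transmission delay improves on static slicing. Each slice may exchange messages only with the base stations where it has traffic. Suppose a centralized scheduler could give every slice a gain of $\gamma$. We prove that the largest gain that $k$ rounds can guarantee to every slice, over all such networks, lies between $\gamma^{1-1/(2k)}$ and $4\gamma^{1-1/(2k)}$. For one round, which is what SCPF uses, it is exactly $\sqrt\gamma$ whenever $\gamma$ is a perfect square. For $1/\gamma\le\epsilon\le1/9$, coming within a factor $1+\epsilon$ of $\gamma$ takes $\Theta(\log\gamma/\sqrt\epsilon)$ rounds. For an infinite sequence of accuracy levels we find the number of rounds to within one. The impossibility results allow unbounded messages and shared randomness, and use sparse, heavily loaded networks. The matching policies are given $\gamma$, send one number per message, and work at all loads. For fixed user populations with a common $\alpha$-fair utility, $\alpha>1$, the exponent becomes $1-1/(\alpha k)$.

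## I. Introduction

A network slice buys a share of an infrastructure made of many base stations. Under *static slicing* (SS) it receives that fraction of every station, wherever its customers are. When slices are busy in different places, a better division can improve all of them at once.

Zheng, Caballero, de Veciana, Baek and Banchs [1] quantified this effect for SCPF. Under SCPF a slice divides its share equally among its customers, and each station serves customers in proportion to the resulting weights. They computed each slice's gain over SS in mean Bit Transmission Delay (BTD) and related it to the angles between spatial load vectors. Part of the appeal of SCPF is its low overhead, since one message from each slice to each of its stations suffices.

We ask how far these gains can be improved. What can any policy guarantee with the signalling that SCPF uses, and what does each further exchange of messages add? The answer depends on the gain available to a centralized scheduler, and involves neither the number of stations nor the number of slices.

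*Related work.* It is shown in [1] that SCPF benefits a lightly loaded slice, and that under heavy load it is beneficial in a share weighted aggregate sense. Caballero et al. [2] let slices choose their weights strategically, and proved that each does at least as well at a Nash equilibrium as under SS. Zheng and de Veciana [3] obtained such protection for logarithmic utilities with several resource types, and [4] added per-resource reservations. These worst-case guarantees amount to a gain of one. We know of no published guarantee for every slice that grows with the centrally achievable gain, and of no bound on the signalling that such a guarantee requires.

Our signalling model is a version of the LOCAL model [5]. For packing and covering linear programs of size $n$, Kuhn, Moscibroda and Wattenhofer [6] obtain an $O(n^{1/k})$ approximation in $O(k)$ rounds and a $1+\epsilon$ approximation in $O(\log n/\epsilon)$ rounds. Their $k$-round lower bound has the form $n^{\Omega(1/k^2)}/k$. Several integer programs need $\Omega(\log n/\epsilon)$ rounds [7], and Floréen et al. [8] prove local inapproximability for max-min linear programs. The value of interaction in markets has been studied with bounded messages in [9], [10]. These works concern other objectives and do not give the trade-off proved here.

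We borrow several tools. Running an algorithm on a graph of large girth, and then cutting out a tree on which it does badly, is the method of [8]. Subdividing edges to obtain a dependence on $\epsilon$ is used in [7] and in earlier work cited there. Our formula for the centralized optimum is an instance of the Schur test [11]. Chebyshev acceleration is classical [12], and its use to relate distance, volume and spectrum follows Carne's proof of the Carne–Varopoulos bound [13].

*Contributions of this paper.* Let $\Gamma_k(\gamma)$ be the largest gain that $k$ rounds can guarantee to every slice, on all networks where a common gain $\gamma$ is achievable centrally. First, we construct networks that limit every $k$-round policy. Second, we give explicit policies that nearly meet these limits, so that
$$\gamma^{1-\frac1{2k}}\le\Gamma_k(\gamma)\le4\gamma^{1-\frac1{2k}}\qquad\text{for all }k\ge1,\ \gamma\ge1.$$
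Neither constant can be improved uniformly in $k$ and $\gamma$. Third, we count the rounds needed to lose less than a factor $L$. For $L=\frac43,\frac{25}{16},\frac95,\dots$ our bounds differ by at most one round. For $L=1+\epsilon$, with $\epsilon\to0$ and $\ln(1/\epsilon)=o(\ln\gamma)$, the count is asymptotically between $0.245$ and $0.25$ times $\ln\gamma/\sqrt\epsilon$. Finally, we find the optimal exponent for fixed populations with a common $\alpha$-fair utility, $\alpha>1$. Proofs are collected in the appendix.

## II. System Model

### A. Slices, Loads and Gains

We use the stationary model of [1]. A *network* has finite sets $\mathcal V$ of slices and $\mathcal B$ of base stations. Slice $v$ has share $s^v>0$, with $\sum_vs^v=1$. The numbers $N_b^v$ of its customers at the stations $b$ are Poisson with means $\rho_b^v\ge0$, independently over $v$ and $b$, and $\rho^v=\sum_b\rho_b^v>0$. Peak rates are independent of these counts. The mean reciprocal peak rate of a slice $v$ customer at $b$ is $\delta_b^v\in(0,\infty)$.

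An *allocation* gives slice $v$ a fraction $f_b^v\ge0$ of station $b$, with $\sum_vf_b^v\le1$. The fractions may depend on all the counts and on an independent random seed. As in the schemes of [1], they do not depend on realized peak rates, and $f_b^v$ is divided equally among the slice's customers at $b$.

A customer's BTD is the reciprocal of its rate. The mean BTD of a typical slice $v$ customer is therefore
$$\frac1{\rho^v}\sum_b\delta_b^v\,\mathbb E\left[\frac{(N_b^v)^2}{f_b^v}\right],\tag{1}$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. Define
$$m_v^2=\sum_b\delta_b^v\,\mathbb E[(N_b^v)^2],\qquad X_b^v=\frac{\sqrt{\delta_b^v}\,N_b^v}{m_v}.$$
Under SS we have $f_b^v=s^v$, and (1) equals $m_v^2/(\rho^vs^v)$, in agreement with [1, Eq. (6)]. The *gain* $G_v$ is this value divided by (1), so
$$\frac1{G_v}=s^v\sum_b\mathbb E\left[\frac{(X_b^v)^2}{f_b^v}\right].\tag{2}$$

The *achievable gain* of the network is $G^*=\sup_f\min_vG_v$. It is the factor by which all capacities could be reduced while every slice keeps the mean BTD it had under SS.

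A *snapshot* is the variant in which the counts are fixed integers. The results of Sections III–V also hold for snapshots, with the same proofs.

### B. Signalling Rounds

The *coverage graph* joins slice $v$ to station $b$ when $\rho_b^v>0$. The *record* of a slice consists of its name, its share, the names of its stations, and its values $\rho_b^v,\delta_b^v,N_b^v$ at those stations.

In one round, every slice sends a message to each of its stations, and the stations reply. The replies in the last round are the allocations. When a station replies in round $k$, it can have heard only about slices within distance $2k-1$. We give it all of their information.

**Definition 1.** *A $k$-round policy is a rule that, in every network, determines the fractions at each station $b$ from the name of $b$, the records of all slices within distance $2k-1$ of $b$ in the coverage graph, and a common random seed.*

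SS, general processor sharing and SCPF are all one-round policies. The definition also covers $k$ rounds of best responses, price updates or share adjustments between slices and their stations. It excludes a central entity that collects all records.

**Definition 2.** *For $\gamma\ge1$, the $k$-round guarantee is*
$$\Gamma_k(\gamma)=\sup_{k\text{-round policies}}\ \inf_{\text{networks with }G^*\ge\gamma}\ \min_vG_v .$$

The policy may be designed for the given $\gamma$. Clearly $\Gamma_k$ is nondecreasing in $k$. Also $\Gamma_k(\gamma)\le\gamma$, as is seen when every slice has a private station and the largest share is $1/\gamma$.

## III. The Achievable Gain

For random vectors indexed by stations, write $\langle Y,Z\rangle=\sum_b\mathbb E[Y_bZ_b]$. Each $X^v$ is a unit vector, so $\langle X^v,X^u\rangle$ is the cosine of the angle between two slices' loads. Define the nonnegative matrix
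$$C_{vu}=s^u\langle X^v,X^u\rangle.$$
For a positive vector $w=(w_v)$, the *$w$-weighted allocation* is
$$f_b^v=\frac{s^vw_vX_b^v}{\sum_us^uw_uX_b^u}.\tag{3}$$
This is processor sharing in which a slice $v$ customer at $b$ has the fixed weight $s^vw_v\sqrt{\delta_b^v}/m_v$.

**Theorem 1.** *The $w$-weighted allocation has gains $G_v=w_v/(Cw)_v$. If $\lambda$ is the largest eigenvalue of $C$, then $G^*=1/\lambda$, and a weighted allocation attains it. In particular, $1\le G^*\le|\mathcal V|$.*

Share constrained bidding can miss almost all of this gain, however many rounds it uses. Take a snapshot with $D$ identical stations. Each has a dedicated slice of share $(1-\eta)/D$, and one further slice, of share $\eta$, has a customer at every station. Here $\lambda=\eta+(1-\eta)/D$, so $G^*\to D$ as $\eta\to0$.

Under SCPF, or in the game of [2], each dedicated slice bids its whole share at its station. If the remaining slice bids $y_b$, with $\sum_by_b=\eta$, its reciprocal gain is
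$$\frac\eta D\sum_b\left(1+\frac{1-\eta}{Dy_b}\right)\ge1,$$
because $\sum_b1/y_b\ge D^2/\eta$. That slice gains nothing.

## IV. Limits of $k$-Round Sharing

Our main result bounds every policy, whatever its form.

**Theorem 2.** *Let $k\ge1$ and $\gamma\ge1$.*

*(a) Let $q\ge2$ be an integer and $L=(q+1)^2/(4q)$. Then*
$$\frac\gamma L\ge\frac{q^{2k+1}-1}{q^2-1}\quad\text{implies}\quad\Gamma_k(\gamma)\le\frac\gamma L.$$
*Consequently, $\Gamma_k(\gamma)\le4\gamma^{1-1/(2k)}$ for all $k$ and $\gamma$.*

*(b) $\Gamma_1(\gamma)\le\gamma/\lfloor\sqrt\gamma\rfloor$.*

*(c) Let $\phi=\arcsin(1/3)$ and $0<\epsilon\le1/9$. Then*
$$2k+1\le\left\lfloor\frac\phi{\sqrt\epsilon}\right\rfloor\log_2(\gamma\sqrt\epsilon)\quad\text{implies}\quad\Gamma_k(\gamma)\le\frac\gamma{1+\epsilon}.$$

The obstruction is easiest to see in a rooted tree whose internal nodes have degree $d$. Let each station give half of its resources to the adjacent slice nearest the root, and spread the rest evenly. Every slice is then served poorly at no more than one of its $d$ stations, which costs only a constant factor in mean BTD. A station that cannot tell where the root is loses a factor of order $d$. Hiding the root for $k$ rounds takes about $d^{2k}$ slices, and this gives the exponent.

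The networks used in part (a) have at most $4\gamma+1$ slices. By Theorem 1, every network with $G^*\ge\gamma$ has at least $\gamma$.

## V. Matching Policies

### A. Algorithm

Multiplication by $C$ takes one round. Put $x_b^v=\mathbb E[X_b^v]$, which slice $v$ can compute from its record. Independence and $\|X^v\|=1$ give
$$(Cy)_v=\sum_bx_b^v\Big(\sum_us^uy_ux_b^u\Big)+s^vy_v\Big(1-\sum_b(x_b^v)^2\Big).\tag{4}$$
Stations only need to add the numbers they receive.

Let $T_n$ be the Chebyshev polynomial with $T_n(\cos t)=\cos nt$. For $\gamma\ge1$, let $L_k(\gamma)$ be the unique $L\ge1$ satisfying
$$L\,T_{2k-1}(\sqrt L)^2=\gamma.\tag{5}$$
Set $\theta=L_k(\gamma)/\gamma$ and
$$P(x)=\sqrt x\,T_{2k-1}(\sqrt{\gamma x}),\qquad Q(x)=\frac{1-P(x)}{\theta-x}.\tag{6}$$
Since $T_{2k-1}$ is odd, $P$ is a polynomial of degree $k$ with $P(0)=0$. By (5), $P(\theta)=1$, so $Q$ is a polynomial of degree $k-1$.

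---

**Algorithm 1** Sharing in $k$ rounds, given $\gamma$

1. Each slice sets $y_v^{(0)}=1$.
2. In round $j=1,\dots,k-1$, slice $v$ sends $s^vy_v^{(j-1)}x_b^v$ to each of its stations $b$. Each station returns the sum it received. The slice computes $y_v^{(j)}=(Cy^{(j-1)})_v$ from (4).
3. From these values, slice $v$ computes $w_v=(Q(C)\mathbf 1)_v$. If this is not positive, it uses $w_v=1$.
4. In round $k$, the slices send their customer weights and the stations apply (3).

---

**Theorem 3.** *On every network with $G^*\ge\gamma$, Algorithm 1 gives every slice a gain*
$$G_v\ge\frac\gamma{L_k(\gamma)}\ge\gamma^{1-1/(2k)}.$$

The guarantee holds at all loads and for arbitrarily small shares. The algorithm does not need to approximate an eigenvector of $C$. It only produces a positive vector with $Cw\le\theta w$, which is why no spectral gap enters.

TABLE I: Gain guaranteed to every slice by Algorithm 1, rounded down

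| $\gamma$ | One round | Two rounds | Three rounds |
|---|---|---|---|
| 4 | 2 | 3.4 | 3.7 |
| 16 | 4 | 11.0 | 13.7 |
| 100 | 10 | 50 | 73.6 |

### B. Characterization of the Trade-off

**Corollary 1.** *For all $k\ge1$ and $\gamma\ge1$,*
$$\gamma^{1-1/(2k)}\le\Gamma_k(\gamma)\le4\gamma^{1-1/(2k)}.$$
*Neither constant can be improved uniformly in $k$ and $\gamma$. If $\gamma$ is a perfect square, then $\Gamma_1(\gamma)=\sqrt\gamma$.*

For $1<L\le\gamma$, let $K(\gamma,L)$ be the least $k\ge1$ with $\Gamma_k(\gamma)>\gamma/L$. This is the number of rounds needed to lose less than a factor $L$.

**Corollary 2.** *For $1<L\le\gamma$,*
$$K(\gamma,L)\le k^*\triangleq\left\lfloor\frac{\operatorname{arccosh}\sqrt{\gamma/L}}{2\operatorname{arccosh}\sqrt L}+\frac32\right\rfloor.$$

*(a) If $L=(q+1)^2/(4q)$ for an integer $q\ge3$, then $K(\gamma,L)\in\{k^*-1,k^*\}$.*

*(b) If $L=1+\epsilon$ with $\epsilon\le1/9$, then*
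$$\frac12\left\lfloor\frac\phi{\sqrt\epsilon}\right\rfloor\log_2(\gamma\sqrt\epsilon)-\frac12<K(\gamma,1+\epsilon)\le\frac{\ln(4\gamma)}{4\operatorname{arcsinh}\sqrt\epsilon}+\frac32.\tag{7}$$
*Hence $K=\Theta(\ln\gamma/\sqrt\epsilon)$ uniformly for $1/\gamma\le\epsilon\le1/9$. If $\epsilon\to0$ and $\ln(1/\epsilon)=o(\ln\gamma)$, then*
$$0.245-o(1)\le\frac{K\sqrt\epsilon}{\ln\gamma}\le0.25+o(1).$$

### C. Share Dimensioning

These results also apply to the dimensioning problem of [1, Section IV], in which slice $v$ has a mean BTD target $d_v$. Under SS the slice would need the share $\sigma_v=m_v^2/(\rho^vd_v)$. Call $S=\sum_v\sigma_v$ the *overbooking factor*, and set $s^v=\sigma_v/S$. The targets are met exactly when every gain is at least $S$. By Theorem 1, some allocation meets them if and only if $G^*\ge S$.

Suppose that $S\ge1$ is announced and that the targets are feasible with a capacity margin $L\ge1$, meaning $G^*\ge LS$. Theorem 3, with $\gamma=LS$, shows that $k$ rounds suffice whenever $S\le T_{2k-1}(\sqrt L)^2$. With margin $L=2$, one, two and three rounds handle overbooking factors of $2$, $50$ and $1682$.

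## VI. Extension to $\alpha$-Fair Utilities

BTD corresponds to $\alpha=2$ in the $\alpha$-fair family [14] used in [2]. We now consider snapshots in which all slices use the same $\alpha>1$, and write $\beta=\alpha-1$. A slice minimizes $\sum_ip_ir_i^{-\beta}$ over its customers $i$, where $p_i>0$ is a priority and $r_i$ is a rate.

Suppose each slice divides $f_b^v$ optimally among its customers at $b$. By homogeneity, its cost is proportional to $\sum_b(z_b^v)^\alpha(f_b^v)^{-\beta}$ for some $z^v\ge0$ with $\|z^v\|_\alpha=1$. Every such vector can occur, and we include it in the slice's record. The gain is the factor by which capacities must be multiplied for SS to give the same cost:
$$G_v^{-\beta}=\sum_b(z_b^v)^\alpha\left(\frac{s^v}{f_b^v}\right)^\beta.\tag{8}$$
Define $G^*$ and $\Gamma_k^{(\alpha)}(\gamma)$ from these gains as before.

**Theorem 4.** *For all $\alpha>1$, $k\ge1$ and $\gamma\ge1$,*
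$$\gamma^{1-\frac1{\alpha k}}\le\Gamma_k^{(\alpha)}(\gamma)\le4\cdot2^{\alpha/(\alpha-1)}\,\gamma^{1-\frac1{\alpha k}}.$$
*The left-hand guarantee is achieved by a policy that sends one number per message and does not know $\gamma$.*

## VII. Conclusions

When slices communicate only with their own stations, the signalling used by SCPF can guarantee the square root of the achievable multiplexing gain, and essentially no more. With $k$ rounds the worst-case loss has order $\gamma^{1/(2k)}$. Weighted processor sharing with scalar messages is nearly optimal among all policies.

The limits are worst-case statements about sparse coverage graphs. If every slice is present at every station and messages are unbounded, one round reveals the whole network. Our policies assume that slices follow the protocol. We have not determined $\Gamma_k$ exactly for $k\ge2$, or the order of $K(\gamma,1+\epsilon)$ when $\epsilon\to0$ with $\gamma$ fixed.

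## VIII. Appendix

Write $\langle w,y\rangle_s=\sum_vs^vw_vy_v$ and $Aw=\sum_vs^vw_vX^v$. Then
$$(Cw)_v=\langle X^v,Aw\rangle,\qquad\langle y,Cw\rangle_s=\langle Ay,Aw\rangle.\tag{9}$$
Thus $C$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_s$. Its zero pattern is symmetric, so after reordering it is block diagonal with irreducible blocks.

### A. Proof of Theorem 1

Substituting (3) in (2) gives $1/G_v=\langle X^v,Aw\rangle/w_v=(Cw)_v/w_v$. Take a positive Perron vector on each block of $C$. The resulting $w$ satisfies $Cw\le\lambda w$, so all its gains are at least $1/\lambda$.

Conversely, take any allocation with positive gains, and any $w\ge0$. Since $\sum_vf_b^v\le1$, Cauchy–Schwarz gives
$$\Big(\sum_vs^vw_vX_b^v\Big)^2\le\sum_v\frac{(s^vw_vX_b^v)^2}{f_b^v}.$$
Summing over $b$ and taking expectations yields $\langle w,Cw\rangle_s\le\sum_vs^vw_v^2/G_v$. Choosing a nonnegative eigenvector for $\lambda$, we obtain
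$$\min_vG_v\le1/\lambda.\tag{10}$$
This also holds trivially if some gain is zero. Its proof does not use $\sum_vs^v=1$.

Finally, the eigenvalues of $C$ are nonnegative and sum to $\sum_vs^v=1$, so $1/|\mathcal V|\le\lambda\le1$. $\square$

### B. Proof of Theorem 2

We first reduce the theorem to a property of graphs. Let $H$ be a finite bipartite graph without isolated vertices, and call its two classes slices and stations. Put $a_{vb}=(\deg v\cdot\deg b)^{-1/2}$ on edges and $a_{vb}=0$ elsewhere. Let $a^{[v]}$ be the submatrix formed by the rows of the slices within distance $2k$ of $v$.

**Lemma 1.** *Suppose that, for every slice $v$, the operator and Frobenius norms satisfy $\|a^{[v]}\|^2\le1/L$ and $\|a^{[v]}\|_F^2\le M$. Then $\Gamma_k(\gamma)\le\gamma/L$ for every $\gamma\ge\max(1,LM)$.*

*Proof.* Fix a $k$-round policy and $t>0$. Put $\theta=L/\gamma$ and $\nu_v^2=\sum_ba_{vb}^2$. Give slice $v$ the share $s^v=\theta\nu_v^2$. On each edge set $\rho_b^v=t$ and $\delta_b^v=1/\deg b$. These shares need not sum to one, so $H$ is only an auxiliary system.

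On each edge,
$$X_b^v=\frac{a_{vb}}{\nu_v}\cdot\frac{N_b^v}{\sqrt{t(t+1)}}.$$
The matrix $C$ is similar to the matrix $\tilde C_{uv}=\sqrt{s^us^v}\langle X^u,X^v\rangle$. With $\kappa=t/(t+1)$, the latter equals $\theta aa^T$ on the diagonal and $\kappa\theta aa^T$ off it. Hence, entrywise,
$$\kappa\theta\,aa^T\le\tilde C\le\theta\,aa^T.\tag{11}$$
(For snapshots, put one customer on each edge and take $\kappa=1$.) The vector $(\sqrt{\deg v})_v$ is an eigenvector of $aa^T$ with eigenvalue $1$. The spectral radius is monotone on nonnegative matrices, so that of $\tilde C$ is at least $\kappa\theta$.

For each slice $v$, build a network $\mathcal N_v$ as follows. Keep the slices within distance $2k$ of $v$, with all their stations and with their records unchanged. Their total share is at most $\theta M\le1$. Give the remaining share to new slices, each with a private station and a share of at most $1/\gamma$.

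By (11), the retained slices contribute eigenvalues at most $\theta\|a^{[v]}\|^2\le1/\gamma$. Each new slice contributes an eigenvalue equal to its share. Theorem 1 therefore gives $G^*(\mathcal N_v)\ge\gamma$.

Let $b$ be adjacent to $v$. Every slice on a path of length at most $2k-1$ from $b$ is retained in $\mathcal N_v$. So $b$ sees the same records in $H$ as in $\mathcal N_v$. It follows that the policy defines an allocation at every station of $H$. It also follows that the value $G_v$ given by (2) in $H$ equals the gain of $v$ in $\mathcal N_v$.

By (10) applied to $H$, some slice has
$$G_v\le\frac1{\kappa\theta}=\Big(1+\frac1t\Big)\frac\gamma L.$$
The same holds in the network $\mathcal N_v$. Letting $t\to\infty$ proves the lemma. $\square$

We use the following published fact [15]: for all integers $D,\Delta\ge2$, there are finite bipartite graphs of arbitrarily large girth with degree $D$ on one side and degree $\Delta$ on the other. We always take girth greater than $4k+2$. The edges represented in $a^{[v]}$ then form a tree.

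Suppose slices have degree $D$ and stations have degree $\Delta$. Root this tree at a leaf, and split its edges according to whether the parent is a slice or a station. The two parts are disjoint unions of stars, with at most $D-1$ and at most $\Delta-1$ edges per star respectively. The triangle inequality gives
$$\|a^{[v]}\|\le\frac{\sqrt{D-1}+\sqrt{\Delta-1}}{\sqrt{D\Delta}}.\tag{12}$$
Every row of $a$ has squared norm $1/\Delta$.

*Part (a).* Take $D=\Delta=q+1$. By (12), $\|a^{[v]}\|^2\le4q/(q+1)^2=1/L$. The number of slices within distance $2k$ of $v$ is
$$1+\sum_{j=1}^k(q+1)q^{2j-1}=\sum_{j=0}^{2k}q^j.$$
So we may take $M=(q^{2k+1}-1)/(q^2-1)$, and Lemma 1 gives the first claim. Each retained slice has share $(q+1)/(4q\gamma)\ge1/(4\gamma)$, and all but one of the new slices can be given share $1/\gamma$. Thus $4\gamma+1$ slices suffice.

For the second claim, put $x=\gamma^{1/(2k)}$. If $x<4$, use $\Gamma_k(\gamma)\le\gamma$. Otherwise choose $q=\lfloor x\rfloor-1$. Then
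$$LM=\frac{q+1}{4q}\sum_{j=0}^{2k}q^j\le(q+1)^{2k}\le\gamma,\qquad L>\frac{q+2}4>\frac x4,$$
so $\Gamma_k(\gamma)\le4\gamma/x$.

*Part (b).* Let $D=\lfloor\sqrt\gamma\rfloor$. The case $D=1$ is trivial. Otherwise take any $\Delta\ge2$. By (12) we may use $L=(D^{-1/2}+\Delta^{-1/2})^{-2}$, which is less than $D$.

There are $1+D(\Delta-1)\le D\Delta$ slices within distance two of $v$, so we may use $M=D$. Then $LM\le D^2\le\gamma$. Apply Lemma 1 and let $\Delta\to\infty$, so that $L\to D$.

*Part (c).* Put $\ell=\lfloor\phi/\sqrt\epsilon\rfloor$, which is at least $1$ because $\phi>1/3$. Put $\omega=\phi/\ell\ge\sqrt\epsilon$. Take a cubic bipartite graph of girth greater than $4k+2$, and replace each edge by a path of $\ell$ edges. The resulting graph $H$ is bipartite.

The tree represented in $a^{[v]}$ lifts to the universal cover of $H$, which is the infinite cubic tree subdivided in the same way. Assign integer levels to the cover's degree-three vertices, so that a vertex at level $n$ has one parent at level $n-1$ and two children at level $n+1$. At distance $j\in\{0,\dots,\ell\}$ along the path from a level $n$ vertex to a child, define
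$$h=2^{-n/2}\,\frac{\sin((\ell-j)\omega)+2^{-1/2}\sin(j\omega)}{\sin\phi}>0.$$
These definitions agree at the endpoints of the paths.

At a degree-two vertex, the average of $h$ over the neighbors is $h\cos\omega$. The same is true at a degree-three vertex. Indeed, since $\cos\phi=2\sqrt2/3$, the sum over its neighbors is
$$2^{-n/2}\,\frac{3\sin(\phi-\omega)+2\sqrt2\sin\omega}{\sin\phi}=3\cdot2^{-n/2}\cos\omega.$$
Hence the positive function $\psi=h\sqrt{\deg}$ satisfies
$$\sum_{y\sim x}\frac{\psi(y)}{\sqrt{\deg x\deg y}}=\psi(x)\cos\omega.$$
Restricting the sum to a finite subtree, with the degrees unchanged, turns this equality into "$\le$". By the Collatz–Wielandt bound, the weighted adjacency matrix of the subtree has spectral radius at most $\cos\omega$. Therefore
$$\|a^{[v]}\|^2\le\cos^2\omega=\frac1{1+\tan^2\omega}\le\frac1{1+\epsilon}.$$

For $j\ge1$, the number of vertices at distance $j$ from $v$ is at most $3\cdot2^{\lceil(j-1)/\ell\rceil}\le6\cdot2^{(j-1)/\ell}$. The tree has one edge for each vertex other than $v$, and each squared entry of $a$ is at most $1/4$. Using $2^{1/\ell}-1\ge(\ln2)/\ell$, we get
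$$\|a^{[v]}\|_F^2\le\frac32\sum_{j=1}^{2k+1}2^{(j-1)/\ell}\le\frac{3\ell}{2\ln2}\,2^{(2k+1)/\ell}\triangleq M.$$
The hypothesis says that $2^{(2k+1)/\ell}\le\gamma\sqrt\epsilon$. Since $\ell\sqrt\epsilon\le\phi<0.34$,
$$(1+\epsilon)M\le\frac{10}9\cdot\frac{3\phi}{2\ln2}\,\gamma<\gamma.$$
Lemma 1 applies with $L=1+\epsilon$. $\square$

### C. Proof of Theorem 3

By Theorem 1, the spectrum of $C$ lies in $[0,1/\gamma]$. Write $P(x)=xR(x)$. On that interval,
$$xR(x)^2=T_{2k-1}(\sqrt{\gamma x})^2\le1.$$
Using (9), $\|X^v\|=1$ and $\langle\mathbf 1,\mathbf 1\rangle_s=1$, we obtain for every $v$
$$(P(C)\mathbf 1)_v=\langle X^v,AR(C)\mathbf 1\rangle\le\|AR(C)\mathbf 1\|=\langle\mathbf 1,CR(C)^2\mathbf 1\rangle_s^{1/2}\le1.$$
So $w=Q(C)\mathbf 1$ satisfies
$$(\theta I-C)w=e,\qquad\text{where }e\triangleq\mathbf 1-P(C)\mathbf 1\ge0.\tag{13}$$

It remains to show that $w>0$. Fix an irreducible block $Z$ of $C$, with largest eigenvalue $\mu\le1/\gamma\le\theta$.

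Suppose first that $\mu<1$. Then $\mu<\theta$, because $\theta=1$ if $\gamma=1$ and $\theta>1/\gamma$ if $\gamma>1$. Hence on $Z$,
$$w=\sum_{j\ge0}\theta^{-j-1}C^je.$$
The vector $e$ does not vanish identically on $Z$. Otherwise $P(C)$ would have the eigenvalue $1$ on this block, whereas $|P(x)|\le\sqrt x<1$ on $[0,\mu]$. Irreducibility now gives $w>0$ on $Z$.

Suppose instead that $\mu=1$, which forces $\gamma=\theta=1$. Every row sum of $C$ is at most $1$. An irreducible block with spectral radius $1$ must then have all row sums equal to $1$. On $Z$ we therefore have $w=Q(1)\mathbf 1$, and $Q(1)=P'(1)=(1+(2k-1)^2)/2>0$.

Thus the fallback in step 3 is never used. By (13) and Theorem 1, $G_v\ge1/\theta=\gamma/L_k(\gamma)$. The value $w_v$ depends only on slices within distance $2k-2$ of $v$, so the policy satisfies Definition 1.

Finally, for $x\ge1$, convexity gives
$$T_n(x)=\tfrac12\big[(x+\sqrt{x^2-1})^n+(x-\sqrt{x^2-1})^n\big]\ge x^n.$$
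With (5), this yields $L_k(\gamma)^{2k}\le\gamma$. $\square$

### D. Proof of Corollary 1

The two inequalities are Theorems 3 and 2(a). For a perfect square $\gamma$, Theorem 2(b) gives $\Gamma_1(\gamma)=\sqrt\gamma$, so the constant $1$ cannot be raised.

The leading coefficient of $T_n$ is $2^{n-1}$. For fixed $k$ and $\gamma\to\infty$, (5) therefore gives
$$\frac\gamma{L_k(\gamma)}\sim4^{1-1/k}\,\gamma^{1-1/(2k)}.$$
Taking $k$ large shows that the constant $4$ cannot be lowered. $\square$

### E. Proof of Corollary 2

Since $T_n(\cosh t)=\cosh nt$, the number $k^*$ is the least $k\ge1$ with $T_{2k-1}(\sqrt L)^2>\gamma/L$. Hence $L_{k^*}(\gamma)<L$, and Theorem 3 gives $K\le k^*$.

For (a), we may assume $k^*\ge3$. Put $k=k^*-2$. We have $\sqrt L=(q^{1/2}+q^{-1/2})/2$, so the minimality of $k^*$ and $q\ge3$ give
$$\frac\gamma L\ge T_{2k+1}(\sqrt L)^2\ge\frac{q^{2k+1}}4\ge\frac{q^{2k+1}-1}{q^2-1}.$$
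Theorem 2(a) and monotonicity in $k$ imply $K\ge k+1=k^*-1$.

For (b), the integer $K$ must violate the hypothesis of Theorem 2(c), which gives the lower bound in (7). The upper bound follows from $K\le k^*$, using $\operatorname{arccosh}\sqrt{\gamma/L}\le\frac12\ln(4\gamma)$ and $\operatorname{arccosh}\sqrt{1+\epsilon}=\operatorname{arcsinh}\sqrt\epsilon$.

If $\epsilon\ge1/\gamma$, then $\gamma\sqrt\epsilon\ge\sqrt\gamma$, so
$$3K\ge2K+1>\frac{\phi}{4\sqrt\epsilon}\log_2\gamma.$$
Together with the upper bound, this gives the stated order. The asymptotic constants in (7) are $\phi/(2\ln2)=0.2451\ldots$ and $1/4$. $\square$

### F. Proof of Theorem 4

In this proof, $Aw=\sum_vs^vw_vz^v$ and $\|w\|_{\alpha,s}^\alpha=\sum_vs^vw_v^\alpha$. By Hölder's inequality, $(\sum_vy_v)^\alpha\le\sum_vy_v^\alpha f_v^{-\beta}$ whenever $y\ge0$ and $\sum_vf_v\le1$. Applying this at every station gives, for any allocation and any $w\ge0$,
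$$\|Aw\|_\alpha^\alpha\le\sum_vs^vw_v^\alpha G_v^{-\beta}.\tag{14}$$
This does not require the shares to sum to one.

*The policy.* If $G^*\ge\gamma$, then (14) gives $\|Aw\|_\alpha\le\gamma^{-\beta/\alpha}\|w\|_{\alpha,s}$. For $w>0$ define
$$F(w)_v=\Big(\sum_bz_b^v(Aw)_b^\beta\Big)^{1/\beta}>0.$$
Evaluating $F$ takes one round of scalar messages. By (8), the allocation $f_b^v=s^vw_vz_b^v/(Aw)_b$ has $1/G_v=F(w)_v/w_v$.

Put $y=F(w)$. Hölder's inequality gives $y_v\le\|Aw\|_\alpha$, and also
$$\|y\|_{\alpha,s}^\alpha=\sum_b(Ay)_b(Aw)_b^\beta\le\|Ay\|_\alpha\|Aw\|_\alpha^\beta\le\gamma^{-\beta}\|y\|_{\alpha,s}\|w\|_{\alpha,s}^\beta.$$
Thus
$$\max_vF(w)_v\le\gamma^{-\beta/\alpha}\|w\|_{\alpha,s},\qquad\|F(w)\|_{\alpha,s}\le\gamma^{-1}\|w\|_{\alpha,s}.$$
Let $y^{(0)}=\mathbf 1$ and $y^{(j+1)}=F(y^{(j)})$. The two bounds imply $y_v^{(k)}\le\gamma^{-(k-1/\alpha)}$ for every $v$.

Use the coordinatewise geometric mean $w=\prod_{j=0}^{k-1}(y^{(j)})^{1/k}$. It is available after $k-1$ rounds and does not involve $\gamma$. Apply Hölder's inequality first to the sum defining $A$ and then to the sum defining $F$. This gives $F(w)\le\prod_{j=1}^k(y^{(j)})^{1/k}$, and so
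$$\frac1{G_v}=\frac{F(w)_v}{w_v}\le(y_v^{(k)})^{1/k}\le\gamma^{-(1-1/(\alpha k))}.$$

*The limit.* Put $x=\gamma^{1/(\alpha k)}$ and $c=2^{\alpha/\beta}$. If $x<4$, use $\Gamma_k^{(\alpha)}(\gamma)\le\gamma$, which again follows from networks with private stations. Otherwise put
$$\Delta=\lfloor x/2\rfloor\ge\max(2,x/4),\qquad D=\lceil\Delta^\beta\rceil\le2\Delta^\beta.$$
Take a graph $H$ with slice degree $D$, station degree $\Delta$ and girth greater than $4k+2$. Give every slice the share $s=1/(c\gamma)$, and set $z_b^v=D^{-1/\alpha}$ on edges.

At most $(D\Delta)^k\le(2\Delta)^{\alpha k}\le\gamma$ slices lie within distance $2k$ of a slice $v$. Their total share is at most one, so we can form $\mathcal N_v$ as in Lemma 1.

Root the tree of $\mathcal N_v$ at $v$. Let each station give $1/2$ to its parent and $1/(2\Delta)$ to each child. A retained slice $u$ is the child of at most one station, so
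$$G_u^{-\beta}\le(2s)^\beta\Big(1+\frac{\Delta^\beta}D\Big)\le2(2s)^\beta=\gamma^{-\beta}.$$
Each new slice has gain at least $\gamma$ when given its whole station. Hence $G^*(\mathcal N_v)\ge\gamma$.

As in Lemma 1, any $k$-round policy defines an allocation on $H$ in which each $v$ has the same gain as in $\mathcal N_v$. If $H$ has $n$ slices, it has $nD/\Delta$ stations, and so $\|A\mathbf 1\|_\alpha^\alpha=ns(s\Delta)^\beta$. By (14), some slice has
$$G_v\le\frac1{s\Delta}=\frac{c\gamma}\Delta\le4c\,\gamma^{1-1/(\alpha k)}.\qquad\square$$
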